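# PARAREAL REDUCED HESSIANS FOR FULLY DISTRIBUTED PARABOLIC CONTROL: ERROR BOUNDS INDEPENDENT OF THE REGULARIZATION PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the reduced Hessian system of a linear-quadratic parabolic control problem with a symmetric positive definite, time-independent spatial operator. The state and adjoint solves are replaced by fixed, possibly different, numbers of backward Euler parareal sweeps. Available bounds require these numbers to grow as the regularization parameter decreases. We show that this is unnecessary if the control acts on the whole domain and the right-hand side is computed with the same inexact adjoint. The reason is that $n$ sweeps then equal an exact solve with relative perturbations of size $O(0.3^n)$ on both sides. We deduce nonsingularity and energy norm error bounds that are uniform in the regularization parameter, relative bounds for all eigenvalues when the two numbers agree, and a convergence estimate for GMRES. The constants are absolute when the control space contains the state space. For piecewise constant controls on quasi-uniform meshes they depend on the domain and the coarse time step. Uniform accuracy can fail if the right-hand side is computed exactly, or if the range of the control operator is not invariant under the spatial operator.

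**Key words.** parabolic optimal control, reduced Hessian, parareal, unmatched adjoint, relative perturbation theory

## 1. Introduction

In time-dependent optimal control, the state and the Lagrange multiplier are often eliminated from the optimality system. Let $S$ be the control-to-state map, $\tilde y$ the target, and $\gamma>0$ the regularization parameter. What remains is the reduced Hessian system

$$Hu:=(\gamma I+S^*S)u=S^*\tilde y. \tag{1.1}$$

Each product with $H$ requires one integration forward in time and one backward. Du, Sarkis, Schaerer, and Szyld [4] replace these by $n_1$ and $n_2$ sweeps of the parareal method [10]. This gives the operator

$$H_{n_1,n_2}:=\gamma I+S_{n_2}^*S_{n_1},$$

which in general is not symmetric. For $\hat k$ coarse subintervals of $[0,T]$ and tracking weights $\alpha,\beta$, their Theorem 3.5 bounds the discrepancy, relative to the regularization term, by

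$$\frac{4T(\alpha T+\beta)}{\gamma}\Big(\hat k\rho^{n_1+n_2}+\hat k^{1/2}(\rho^{n_1}+\rho^{n_2})\Big),\qquad \rho=0.29842\ldots \tag{1.2}$$

To deduce even the nonsingularity of $H_{n_1,n_2}$ from (1.2), one needs on the order of $\log(1/\gamma)$ sweeps.

We ask whether the computed control really deteriorates as $\gamma\to0$ when the numbers of sweeps are fixed. There is reason to expect so. An unconverged parareal trajectory has jumps, and an optimizer for which control is cheap may use them to reach states that the true equation cannot reach. A sharper estimate of the discrepancy cannot settle the matter, since $H^{-1}H_{n,n}$ can have arbitrarily large and arbitrarily small eigenvalues (Proposition 4.1).

The answer depends on where the control acts. For fully distributed control we prove the identity

$$S_n=(I-\Psi_n)^{-1}S\,(I-\Phi_n),\qquad \|\Phi_n\|,\ \|\Psi_n\|\le2\chi\rho^n. \tag{1.3}$$

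Here $\chi=1$ if the control space contains the state space. For the piecewise constant controls of [4], $\chi=1+O(\Delta T^{-1/2})$, where $\Delta T=T/\hat k$. It follows that, with $n=\min\{n_1,n_2\}$ and $\chi\rho^{n-1}\le1$, the system

$$H_{n_1,n_2}\hat u=S_{n_2}^*\tilde y \tag{1.4}$$

is uniquely solvable for every $\gamma>0$. Its control-state pair has energy norm error at most $10\chi\rho^n$ times the norm of the target. If $\chi=1$, a single sweep suffices for solvability. If moreover $n\ge5$ and the target has bounded variation in time, the *true* cost of $\hat u$ exceeds the minimum by $O(\rho^{2n})$, uniformly in $\gamma$, $\hat k$, and the mesh sizes.

In the opposite direction, suppose that the range of the control operator is not invariant under the spatial operator, and that there is no terminal cost. Then the worst-case relative error equals one for every $2\le n_1=n_2\le\hat k-3$.

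We comment on related work. The factor $\rho$ is due to Gander and Vandewalle [8]. Mathew, Sarkis, and Schaerer [11] use a fixed number of sweeps inside a preconditioner and estimate condition numbers. The ParaOpt method [7] has convergence bounds valid for all $\gamma$ [2], but it solves coupled forward-backward problems on the subintervals. General systems of the form (1.4) are studied in tomography by Elfving and Hansen [6] and by Dong, Hansen, Hochstenbach, and Riis [3], who also interpret them as oblique projections. The perturbation bound in [3, Theorem 3.3] contains negative powers of $\gamma$ even after the control error is weighted by $\sqrt\gamma$. We also use the gap between graphs of operators [9, Chapter IV] and the multiplicative perturbation theory of Eisenstat and Ipsen [5]. The new ingredient is (1.3), whose proof adapts the classical device of extension by reflection.

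Section 2 describes the discrete problem. Section 3 contains the factorization and its consequences. Section 4 shows what fails when the hypotheses are dropped.

## 2. The discrete control problem

Let $Y$ and $V$ be finite-dimensional real Hilbert spaces. Let $A$ be symmetric positive definite on $Y$, and let $B:V\to Y$ satisfy $\|B\|\le1$. The state equation is

$$\dot z+Az=Bv,\qquad z(0)=0.$$

In the main application, $Y\subset H_0^1(\Omega)$ and $V\subset L^2(\Omega)$ are finite element spaces with the $L^2$ inner product, $A$ is the discrete negative Laplacian, and $B$ is the $L^2$ projection.

We use the time discretization of [4]. There are $\hat k\ge2$ coarse intervals with end points $T_k=k\Delta T$, each divided into $m$ steps of length $\tau$. Put

$$r=(I+\tau A)^{-1},\qquad F=r^m,\qquad G=(I+\Delta T A)^{-1}.$$

A control $v$ has values $v_{k,j}$, $1\le k\le\hat k$, $1\le j\le m$. A state $z$ has nodal values $z_{k,j}$, $0\le j\le m$. We identify it with its piecewise linear interpolant, which may jump at the points $T_k$. For $\alpha>0$ and $\beta\ge0$, the norms are

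$$\|v\|^2=\tau\sum_{k,j}\|v_{k,j}\|^2,\qquad \|z\|_K^2=\alpha\int_0^T\|z(t)\|^2dt+\beta\|z_{\hat k,m}\|^2.$$

Adjoints and operator norms refer to these norms. For pairs we use the energy norm

$$\|(v,z)\|_\gamma^2=\gamma\|v\|^2+\|z\|_K^2,$$

with inner product $\langle\cdot,\cdot\rangle$.

We call $(v,z)$ a *broken trajectory* if $z_{1,0}=0$ and

$$z_{k,j}=r(z_{k,j-1}+\tau Bv_{k,j})\qquad\text{for all }k\text{ and }j\ge1.$$

The state $Sv$ is that of the unique broken trajectory with control $v$ and no jumps. For a target $\tilde y$ in the space of states, the cost is

$$J(v)=\tfrac12\|Sv-\tilde y\|_K^2+\tfrac\gamma2\|v\|^2.$$

Its minimizer $u$ solves (1.1), and

$$J(v)-J(u)=\tfrac12\|(v,Sv)-(u,Su)\|_\gamma^2. \tag{2.1}$$

## 3. Reduced Hessians with fixed numbers of sweeps

### 3.1. The parareal approximation

For $1\le k<\hat k$, define the jumps and the increments of a state by

$$[z]_k=z_{k,m}-z_{k+1,0},\qquad (\sigma z)_k=z_{k,m}-Fz_{k,0}.$$

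We apply the same symbols to pairs. On a broken trajectory, $\sigma z$ depends only on the control. Let $W$ be the downward shift on $Y^{\hat k-1}$, let $C=I-FW$, and let $Z_k=z_{k+1,0}$. Then $[z]=\sigma z-CZ$.

In its usual normalization, the parareal iteration for $CZ=\sigma z$ is

$$Z^0=0,\qquad Z^{i+1}=Z^i+(I-GW)^{-1}(\sigma z-CZ^i).$$

The state $S_nv$ is obtained by marching on each coarse interval from the initial values $Z^n$. The error propagation matrix is

$$M=(I-GW)^{-1}(F-G)W,$$

so that $Z^n=(I-M^n)C^{-1}\sigma z$. Since $M$ commutes with $C$, a broken trajectory $(v,z)$ satisfies

$$z=S_nv\quad\Longleftrightarrow\quad [z]=M^n\sigma z. \tag{3.1}$$

We recall the standard estimates; cf. [8]. Fix an eigenvalue $\lambda$ of $A$, put $s=\lambda\Delta T$, and let $f,g$ be the corresponding eigenvalues of $F,G$. Then $e^{-s}\le f\le g=1/(1+s)$. On this mode, the $\ell^1$, $\ell^2$, and $\ell^\infty$ norms of $M$ are at most

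$$\rho_\lambda:=\frac{g-f}{1-g}\le\frac{1-(1+s)e^{-s}}{s}.$$

The supremum of the right side over $s>0$ is $\rho$. Since $(g-f)/(1-f)$ decreases with $f$, we also have $\rho_\lambda/(1-f)\le 1/s-1/(e^s-1)\le1/2$. Hence

$$\rho_\lambda\le\min\Big\{\rho,\ \frac1s,\ \frac{1-f}2\Big\}. \tag{3.2}$$

### 3.2. A condition on the control operator

In the rest of Section 3 we assume that, for some $\chi\ge1$,

$$B\text{ is onto}\quad\text{and}\quad\|B^\dagger M^n\|\le\chi\rho^n\quad\text{for all }n\ge1. \tag{3.3}$$

The pseudoinverse $B^\dagger$ acts blockwise. If $BB^*=I$, as happens when $V\supseteq Y$, then (3.3) holds with $\chi=1$. The next lemma covers the spaces used in [4].

**LEMMA 3.1.** *Let $\Omega$ be an interval or a polygon with a quasi-uniform mesh. Let $Y\subset H_0^1(\Omega)$ and $V$ be the $P_1$ and $P_0$ spaces. Then (3.3) holds with $\chi=1+c\,\Delta T^{-1/2}$, where $c$ depends only on $\Omega$ and the quasi-uniformity constants.*

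*Proof.* Let $h$ be the mesh size. The function $B^*z$ consists of the element means of $z$. We first show that

$$\|z\|\le ch^{-1}\|B^*z\|,\qquad z\in Y. \tag{3.4}$$

Through each triangle draw a horizontal line that avoids all vertices, and follow it to the boundary. This gives a chain of triangles with means $a_0,\dots,a_p$. Consecutive triangles share an edge, and the first has an edge on $\partial\Omega$.

The vertex values on the first triangle are $0,0,3a_0$. Passing to the next triangle changes one of the three values by $3(a_i-a_{i-1})$. Thus $|z|\le6\sum_i|a_i|$ on the last triangle. A horizontal strip of width $O(h)$ contains $O(1/h)$ triangles. Therefore every chain has $O(1/h)$ members, and every triangle belongs to $O(1/h)$ chains. The Cauchy–Schwarz inequality and summation give (3.4). On an interval, use $z_i=2a_i-z_{i-1}$ in the same way.

For $\phi,z\in Y$, the elementwise Poincaré inequality and (3.4) give

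$$(\phi,z)=(B^*\phi,B^*z)+(\phi-B^*\phi,z)\le\big(\|\phi\|+c\|\nabla\phi\|\big)\|B^*z\|.$$

Hence $B$ is onto and $\|B^\dagger\phi\|\le\|\phi\|+c\|A^{1/2}\phi\|$. Finally, (3.2) gives $\|M^n\|\le\rho^n$ and $\|A^{1/2}M^n\|\le\Delta T^{-1/2}\rho^{n-1/2}$. ∎

### 3.3. The two-sided factorization

By (3.1), removing the parareal jumps requires a trajectory on each coarse interval that starts at zero and ends at the increment of $z$. To avoid any dependence on $\gamma$, its state must be bounded by the state alone, and its forcing by the forcing alone. We construct it by reflection about the midpoint.

For $z=(z_0,\dots,z_m)$ and $w=(w_1,\dots,w_m)$ with entries in $Y$, define

$$(Rz)_j=\begin{cases}0,&j\le m/2,\\ z_j-r^{2j-m}z_{m-j},&j\ge m/2,\end{cases}\qquad (R'w)_j=\begin{cases}0,&j<(m+1)/2,\\ w_j,&j=(m+1)/2,\\ w_j+r^{2j-m-1}w_{m+1-j},&j>(m+1)/2.\end{cases}$$

**LEMMA 3.2.** *We have $(Rz)_0=0$ and $(Rz)_m=z_m-Fz_0$. If $z_j=r(z_{j-1}+\tau w_j)$ for all $j$, then $Rz$ satisfies the same recurrence with forcing $R'w$. In the $L^2$ norms in time, $\|R\|\le2$ and $\|R'\|\le\sqrt2$.*

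*Proof.* The end values are immediate, as is the recurrence for $j\le m/2$. For $j=(m+1)/2$ we have $(Rz)_j=z_j-rz_{j-1}=\tau rw_j$. For larger $j$,

$$(Rz)_j-r(Rz)_{j-1}=(z_j-rz_{j-1})+r^{2j-m-1}(z_{m-j+1}-rz_{m-j})=\tau r(R'w)_j.$$

The bound on $R'$ follows from $\|r\|\le1$.

To bound $R$, we diagonalize $A$ and take $r\in(0,1)$ scalar. A linear element with end values $a,b$ has squared norm $\tau q(a,b)/3$, where $q(a,b)=a^2+ab+b^2$. For $0\le t\le1$, convexity in $t$ gives

$$q(a,tb)\le\max\{a^2,q(a,b)\}\le\tfrac43q(a,b),\qquad (b-ta)^2\le\max\{b^2,(b-a)^2\}\le4q(a,b).$$

Consider an element in the right half of the interval. By the first inequality and Cauchy–Schwarz, the squared norm of $Rz$ there is at most $7/3$ times that of $z$ on this element and its mirror image together. If $m$ is odd, the second inequality gives the factor $4$ on the middle element. On all remaining elements $Rz=0$. Summation gives $\|R\|\le2$. ∎

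**THEOREM 3.3.** *Assume (3.3). For each $n\ge1$ there are nilpotent operators $\Phi_n$ on controls and $\Psi_n$ on states, independent of $\alpha,\beta,\gamma$, such that*

$$(I-\Psi_n)S_n=S(I-\Phi_n),\qquad \|\Phi_n\|\le\sqrt2\,\chi\rho^n,\qquad \|\Psi_n\|\le2\rho^n.$$

*Proof.* Let $v_l,z_l$ denote restrictions to the $l$th coarse interval. For $k<\hat k$ set

$$(\Psi_nz)_k=\sum_{l<\hat k}(M^n)_{kl}Rz_l,\qquad (\Phi_nv)_k=B^\dagger\sum_{l<\hat k}(M^n)_{kl}R'Bv_l,$$

and set both to zero on the last interval. Both operators are strictly block lower triangular. The norm bounds follow from Lemma 3.2, (3.2), and (3.3). The terminal term causes no difficulty because $(\Psi_nz)(T)=0$.

Let $z=S_nv$. The blocks of $M^n$ commute with $r$, and $BB^\dagger=I$. By Lemma 3.2, $(\Phi_nv,\Psi_nz)$ is a broken trajectory that starts at zero on every coarse interval and has jumps $M^n\sigma z$. By (3.1), these are the jumps of $z$. Thus $(v-\Phi_nv,z-\Psi_nz)$ is a broken trajectory without jumps, which is the asserted identity. ∎

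**COROLLARY 3.4.** *If $\delta=2\chi\rho^n<1$, then for all $\gamma>0$ the ordered eigenvalues satisfy*

$$\Big(\frac{1-\delta}{1+\delta}\Big)^2\le\frac{\lambda_i(H_{n,n})}{\lambda_i(H)}\le\Big(\frac{1+\delta}{1-\delta}\Big)^2\qquad\text{for every }i.$$

*Proof.* Multiplication by $I-\Phi_n$ or $I-\Psi_n$ changes each singular value by a factor in $[1-\delta,1+\delta]$; cf. [5]. Square the resulting inequalities for $S_n$ and $S$, and add $\gamma$. ∎

Thus, when $n_1=n_2$ and $\delta$ is small, the conjugate gradient method applies to (1.4) with almost the same condition number as for (1.1).

### 3.4. Solvability and accuracy for all $\gamma$

We now allow $n_1\ne n_2$ and write $\hat H=H_{n_1,n_2}$.

**THEOREM 3.5.** *Assume (3.3), and let $n=\min\{n_1,n_2\}\ge1$ satisfy $\chi\rho^{n-1}\le1$. Then $\hat H$ is nonsingular for every $\gamma>0$, and*

$$\gamma\|\hat H^{-1}-H^{-1}\|\le10\chi\rho^n. \tag{3.5}$$

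*The solution $\hat u$ of (1.4) satisfies*

$$\|(\hat u,S_{n_1}\hat u)-(u,Su)\|_\gamma\le10\chi\rho^n\|\tilde y\|_K, \tag{3.6}$$

*and the corrected control $\bar u=(I-\Phi_{n_1})\hat u$ satisfies*

$$J(\bar u)-J(u)\le(17\chi\rho^n)^2J(0). \tag{3.7}$$

*Finally, let $\theta=2\arcsin(2\chi\rho^n)$. For complex $\zeta\ne0$ with $|\arg\zeta|<\pi-2\theta$,*

$$\|(\zeta I+S_{n_2}^*S_{n_1})^{-1}\|\le\frac1{|\zeta|\cos(\theta+|\arg\zeta|/2)}. \tag{3.8}$$

*Proof.* Put $\delta=2\chi\rho^n$. Then $\cos\theta=1-2\delta^2\ge1-8\rho^2>0.287$. Let $\mathcal G,\mathcal G_1,\mathcal G_2$ be the graphs of $S,S_{n_1},S_{n_2}$, and let $\Pi$ be the orthogonal projector onto $\mathcal G$ in the energy norm.

By Theorem 3.3, every $x\in\mathcal G_i$ has distance at most $\delta\|x\|_\gamma$ from $\mathcal G$, whatever the value of $\gamma$. The graphs have equal dimension, so the same holds with $\mathcal G_i$ and $\mathcal G$ interchanged. Project a nonzero $x\in\mathcal G_1$ first onto $\mathcal G$ and then onto $\mathcal G_2$. By the triangle inequality for angles, we obtain a nonzero $y\in\mathcal G_2$ with

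$$\langle x,y\rangle\ge\cos\theta\,\|x\|_\gamma\|y\|_\gamma. \tag{3.9}$$

For a given pair $x_0=(v_0,z_0)$, the conditions $x=(v,S_{n_1}v)$ and $x_0-x\perp\mathcal G_2$ are equivalent to

$$\hat Hv=\gamma v_0+S_{n_2}^*z_0.$$

By (3.9), this problem has a unique solution. The map $\hat\Pi:x_0\mapsto x$ is an oblique projector with $\|\hat\Pi\|\le1/\cos\theta$. Also $\|I-\hat\Pi\|=\|\hat\Pi\|$, as for every projector other than $0$ and $I$ [12]. We write

$$\hat\Pi-\Pi=(I-\Pi)\hat\Pi-\Pi(I-\hat\Pi).$$

The range of $\hat\Pi$ is $\mathcal G_1$ and that of $I-\hat\Pi$ is $\mathcal G_2^\perp$. Hence each term has norm at most $\delta/\cos\theta$. The two terms have orthogonal ranges, so

$$\|\hat\Pi-\Pi\|\le\frac{\sqrt2\,\delta}{1-2\delta^2}\le10\chi\rho^n. \tag{3.10}$$

The choices $x_0=(v_0,0)$ and $x_0=(0,\tilde y)$ give (3.5) and (3.6). By Theorem 3.3, the distance between $(\bar u,S\bar u)$ and $(\hat u,S_{n_1}\hat u)$ is at most $\delta\|\tilde y\|_K/\cos\theta\le7\chi\rho^n\|\tilde y\|_K$. With (2.1) and (3.6), this gives (3.7).

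To prove (3.8), complexify the spaces and measure angles with the real part of the inner product. Write $\zeta=|\zeta|e^{i\varphi}$ and use the energy norm with $\gamma=|\zeta|$. Take a nonzero $x=(v,S_{n_1}v)$, and $y=(v',S_{n_2}v')$ as in (3.9). The unitary map

$$U(v,z)=(e^{i\varphi/2}v,\,e^{-i\varphi/2}z)$$

turns every vector through the angle $|\varphi|/2$. Therefore

$$\big|\big((\zeta I+S_{n_2}^*S_{n_1})v,v'\big)\big|=|\langle Ux,y\rangle|\ge\cos(\theta+|\varphi|/2)\,|\zeta|\,\|v\|\,\|v'\|.$$

Since $v'\ne0$, this proves (3.8). ∎

### 3.5. The true cost of the uncorrected control

Estimate (3.6) concerns the parareal state $S_{n_1}\hat u$, whereas applying $\hat u$ to the system produces $S\hat u$. To bound the difference we need pointwise information in time. Let $\tilde y^{(i)}(t)$ be the coefficients of the target in an orthonormal eigenbasis of $A$, and put

$$\|\tilde y\|_*^2=\sum_i\sup_t|\tilde y^{(i)}(t)|^2.$$

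By Minkowski's inequality, $\|\tilde y\|_*$ is at most $\|\tilde y(0)\|$ plus the total variation of $\tilde y$ in $Y$. Both targets tested in [4], including the discontinuous one, are thus covered uniformly in the mesh sizes.

**THEOREM 3.6.** *Let $BB^*=I$ and $n=\min\{n_1,n_2\}\ge5$. Then, for all $\gamma$, $m$, and $\hat k$,*

$$J(\hat u)-J(u)\le200\,\rho^{2n}(\alpha T+\beta)\|\tilde y\|_*^2.$$

*For a time-independent target, the right side equals $400\rho^{2n}J(0)$.*

*Proof.* Both controls take values in the range of the isometry $B^*$, so we may assume $B=I$. The modes then decouple. It suffices to treat a scalar $A=\lambda$ and a target with $|\tilde y|\le\eta$. A broken trajectory is now determined by its state, and we identify the two. Let $x$ and $\hat x$ be the trajectories $(u,Su)$ and $(\hat u,S_{n_1}\hat u)$.

*First part (the exact state).* A fine step with end values $a,b$ has energy $p_0a^2+2p_1ab+p_2b^2$, where

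$$p_0=\frac\gamma\tau+\frac{\alpha\tau}3,\qquad p_1=-\frac\gamma{\tau r}+\frac{\alpha\tau}6,\qquad p_2=\frac\gamma{\tau r^2}+\frac{\alpha\tau}3.$$

These coefficients satisfy

$$p_0+p_2-2|p_1|\ge\alpha\tau/3,\qquad p_2-|p_1|\ge\alpha\tau/6. \tag{3.11}$$

The nodal values of $x$ solve a tridiagonal system with off-diagonal entries $p_1$ and diagonal entries $p_0+p_2$, except that the last one is $p_2+\beta$. The right-hand sides are bounded by $\alpha\tau\eta$, and the last by $(\alpha\tau/2+\beta)\eta$. Applying (3.11) in the row where $|x|$ is largest gives

$$\max_t|x(t)|\le3\eta. \tag{3.12}$$

*Second part (one coarse interval).* Let $\psi$ minimize the energy on one coarse interval, without terminal term, subject to $\psi_0=0$ and $\psi_m=1$. For every $y$ on that interval,

$$\langle y,\psi\rangle=cy_0+dy_m,\qquad c=p_1\psi_1,\quad d=p_2+p_1\psi_{m-1}. \tag{3.13}$$

At interior nodes, $(p_0+p_2)\psi_j=-p_1(\psi_{j-1}+\psi_{j+1})$. Taking absolute values, summing, and using (3.11), we obtain

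$$\frac{\alpha\tau}3\sum_{0<j<m}|\psi_j|\le|p_1|\big(1-|\psi_1|-|\psi_{m-1}|\big).$$

It follows that $|c|\le|p_1|$ and

$$d-|c|\ge\frac{\alpha\tau}6+\frac{\alpha\tau}3\sum_{0<j<m}|\psi_j|\ge\frac\alpha3\int|\psi|\,dt. \tag{3.14}$$

If $p_1\ge0$, then $|c|\le\alpha\tau/6$, and so $d\ge2|c|$. If $p_1<0$, the discrete maximum principle gives $\psi\ge0$, and so $c\le0$. The trajectory $y_j=r^j$ has zero control, and (3.13) then gives $c+fd=\alpha\int y\psi\,dt\ge0$. In both cases,

$$d-|c|\ge d(1-f)/2. \tag{3.15}$$

*Third part (the values at the coarse points).* Let $\psi^k$ be the copy of $\psi$ on the $k$th interval, extended by zero. Put $L\xi=\sum_{k<\hat k}\xi_k\psi^k$, so that $[L\xi]=\sigma L\xi=\xi$. Define

$$b_k=\langle(0,\tilde y)-\hat x,\psi^k\rangle\quad(k<\hat k),\qquad N=\max\{\|\sigma\hat x\|_\infty,\ \|b\|_\infty/d\},\qquad \mu=\rho_\lambda^n.$$

Let $\xi=[\hat x]=M^{n_1}\sigma\hat x$. Then $\|\xi\|_\infty\le\mu N$, and $w=\hat x-x-L\xi$ belongs to $\mathcal G$.

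Put $Q=M^{n_2}(I-M^{n_2})^{-1}$. For $y\in\mathcal G$, relation (3.1) shows that $y+LQ\sigma y\in\mathcal G_2$. Since $(0,\tilde y)-\hat x\perp\mathcal G_2$ and $(0,\tilde y)-x\perp\mathcal G$, we get

$$\langle w,y\rangle=(Q^Tb,\sigma y)-\langle L\xi,y\rangle\qquad\text{for all }y\in\mathcal G.$$

By (3.13), the right side is a linear combination of the values $y(T_k)$. Each coefficient has modulus at most $2\mu dN/(1-\mu)+2\mu dN\le5\mu dN$.

Consequently $w$ minimizes the energy on each coarse interval for its end values. The Gram matrix of the two local minimizers with end values $(1,0)$ and $(0,1)$ is $\begin{pmatrix}d'&c\\c&d\end{pmatrix}$, with $d'\ge c^2/d$. The values $w(T_k)$ therefore solve a tridiagonal system with off-diagonal entries $c$ and diagonal entries $d+d'$, the last being $d+\beta$. Every row is diagonally dominant by at least $(d-|c|)^2/d$. By (3.15) and (3.2),

$$\max_k|w(T_k)|\le\frac{20\mu N}{(1-f)^2}\le5\rho^{n-2}N.$$

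Next, (3.12)–(3.14) give $\|\sigma x\|_\infty\le6\eta$ and

$$|\langle(0,\tilde y)-x,\psi^k\rangle|\le3\eta(d-|c|)+3\eta(d+|c|)=6\eta d.$$

Substituting $\hat x=x+w+L\xi$ in the definition of $N$, we find

$$N\le6\eta+10\rho^{n-2}N+\mu N\le6\eta+11\rho^3N.$$

Since $11\rho^3<1/3$, we conclude that $N\le9\eta$.

*Fourth part (the true state).* The difference $S\hat u-S_{n_1}\hat u$ vanishes on the first interval and has the nodal values $r^j(M^{n_1}C^{-1}\sigma\hat x)_k$ on interval $k+1$. By (3.2), these are bounded by $\mu N/(1-f)\le\rho^{n-1}N/2\le16\rho^n\eta$. For $\chi=1$ and $n\ge5$, the middle expression in (3.10) is at most $3\rho^n$. Hence

$$\|(\hat u,S\hat u)-(u,Su)\|_\gamma\le19\rho^n(\alpha T+\beta)^{1/2}\eta.$$

Summing over the modes and using (2.1) proves the theorem. ∎

### 3.6. Convergence of the outer iteration

The field of values of $\hat H$ may contain the origin (Proposition 4.1). Nevertheless, (3.8) gives a rate close to that of conjugate gradients.

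**THEOREM 3.7.** *In the setting of Theorem 3.5, suppose that $\theta<\pi/4$ and $0<\epsilon\le\pi/4-\theta$. Put*

$$\omega=2\theta+2\epsilon,\qquad \nu=\frac{\pi}{2(\pi-\omega)},\qquad \kappa=\frac{\|H\|}\gamma.$$

*After $i$ steps of full GMRES on (1.4), in the inner product of the controls, the relative residual is at most*

$$c_1\log(2\kappa)\exp(-c_2\,i\,\kappa^{-\nu}),$$

*where $c_1,c_2>0$ depend only on $\epsilon$.*

*Proof.* Since $2\chi\rho^n<\sin(\pi/8)$, Theorem 3.3 gives $\|\hat H\|\le6\|H\|$. Put $a=\gamma/2$ and $b=12\|H\|/\sin\epsilon$. Let $\mathcal L$ be the closed convex lens with vertices $a,b$ defined by

$$|\arg(z-a)|+|\arg(b-z)|\le\omega.$$

For $|z|\le12\|H\|$ we have $|\arg(b-z)|\le\epsilon$. By (3.8), the spectrum of $\hat H$ lies in the sector with vertex $\gamma$ and half-angle $2\theta$. It is therefore interior to $\mathcal L$.

Let $z\in\partial\mathcal L$, $z\ne a$. If $|z|\le12\|H\|$, then

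$$|\arg(z-\gamma)|\ge|\arg(z-a)|\ge2\theta+\epsilon.$$

The triangle with vertices $a,\gamma,z$ gives $|z-\gamma|\ge\sin(\epsilon/2)(|z-a|+a)\ge\sin(\epsilon/2)|z|$. Hence (3.8) yields $\|(zI-\hat H)^{-1}\|\le1/(|z|\sin^2(\epsilon/2))$. If $|z|>12\|H\|$, the Neumann series gives the bound $2/|z|$.

The boundary arcs are at most semicircles, and $|z|\ge\max\{a,|z-a|\}$ on them. Thus $\oint|dz|/|z|=O(\log(b/a))$. Cauchy's formula gives, for every polynomial $p$,

$$\|p(\hat H)\|\le c(\epsilon)\log(2\kappa)\max_{\mathcal L}|p|.$$

For a compact convex set not containing the origin, there is a polynomial of degree at most $i$ with $p(0)=1$ whose modulus on the set is at most $3|\phi(0)|^{-i}$; see [1]. Here $\phi$ maps the exterior of the set conformally onto the exterior of the unit disk and fixes $\infty$. For the lens,

$$\phi(z)=\frac{1+w(z)}{1-w(z)},\qquad w(z)=\Big(\frac{z-a}{z-b}\Big)^\nu.$$

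Therefore $|\phi(0)|^{-1}\le\exp(-2(a/b)^\nu)$, where $a/b=\sin\epsilon/(24\kappa)$ and $\nu\le1$. The minimal residual property gives the assertion. ∎

For example, if $\chi=1$ and $n_1,n_2\ge3$, one may take $\nu=0.54$. The exponent for exact conjugate gradients is $1/2$.

## 4. Counterexamples

In this section $\alpha=1$ and $\beta=0$. The first example shows that Theorem 3.5 cannot be derived from spectral equivalence or from positivity of $\hat H$. It also shows that the right-hand side of (1.4) matters. In [4] this vector is precomputed, and the inner tolerances are chosen to recover the solution of (1.1). With a fixed number of sweeps, computing it exactly is harmful.

**PROPOSITION 4.1.** *Fix $n\ge1$, $\Delta T$, a scalar $A>0$, $B=1$, and $\hat k=n+2$. Let $\tau\to0$ with $\gamma=\tau^2$. Then:*

(i) *The extreme eigenvalues of $H^{-1}H_{n,n}$ tend to $0$ and $\infty$.*

(ii) *For small $\tau$, there is a control $v$ with $(H_{n,n+1}v,v)<0$.*

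(iii) *For $\tilde y\equiv1$ and small $\tau$, the control $u'=H_{n,n}^{-1}S^*\tilde y$ satisfies $J(u')-J(u)\ge c\gamma^{-1/2}$, with $c>0$ independent of $\tau$.*

*Proof.* Here $M^n=(f-g)^nW^n$ and $S_{n+1}=S$. Let $\ell(v)=(Sv)_{1,m}=(S_nv)_{1,m}$. Let $p$ be the state with values $(f-g)^nr^j$ on the last interval and zero elsewhere. Then

$$Sv-S_nv=\ell(v)p.$$

Both $\|p\|_K$ and $|(1,p)_K|$ have positive limits as $\tau\to0$.

For $t\in[0,1]$, let $(v^t,y^t)$ be the broken trajectory whose only nonzero nodal values are

$$y^t_{1,m}=y^t_{2,0}=1,\qquad y^t_{n+2,0}=-t(f-g)^n.$$

Its control has at most three nonzero entries, each $O(1/\tau)$. Hence $\|(v^t,y^t)\|_\gamma^2=O(\tau)$. Removing its single jump gives

$$\ell(v^t)=1,\qquad Sv^t=y^t+tp,\qquad S_nv^t=y^t+(t-1)p.$$

The Rayleigh quotients for $t=0$ and $t=1$ prove (i). For $t=1/2$ we get $(H_{n,n+1}v^t,v^t)=O(\tau)-\|p\|_K^2/4$, which proves (ii).

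For (iii), let $\hat u$ solve (1.4) with $n_1=n_2=n$. Then $(H_{n,n}(u'-\hat u),v)=(1,p)_K\,\ell(v)$ for all $v$. Testing with $v^1$ gives

$$|\ell(u'-\hat u)|=|(1,p)_K|\max_{v\ne0}\frac{\ell(v)^2}{(H_{n,n}v,v)}\ge\frac c\tau.$$

Every state satisfies $\|z\|_K^2\ge\tau z_{1,m}^2/4$. Since $\|Su\|_K$ and $\|S_n\hat u\|_K$ are at most $\|\tilde y\|_K$, both $\ell(u)$ and $\ell(\hat u)$ are $O(\tau^{-1/2})$. Thus $|\ell(u'-u)|\ge c/\tau$ with a smaller $c$. By (2.1), $J(u')-J(u)\ge\tau\ell(u'-u)^2/8$, which proves (iii). ∎

We turn to the control operator. If the range of $B$ is invariant under $A$, we may replace $Y$ by this range, and (3.3) holds with $\chi=\|B^\dagger\|$. The next theorem treats all other cases. These include every controllable pair $(A,B)$ in which $B$ is not onto. Let $J_n$ denote the cost with $S_n$ in place of $S$.

**THEOREM 4.2.** *Fix $A$, $B$, $\Delta T$, $n\ge2$, and $\hat k\ge n+3$. Suppose that $\operatorname{ran}B$ is not invariant under $A$. For every $\epsilon>0$ there are $m$, $\gamma$, and a nonzero target such that*

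$$\min J\ge(1-\epsilon)J(0),\qquad \min J_n\le\epsilon J(0).$$

*Consequently, for $n_1=n_2=n$, the supremum over $m,\gamma,\tilde y$ of the left side of (3.6) divided by $\|\tilde y\|_K$ equals one.*

*Proof.* We first work in continuous time, with $F=e^{-\Delta TA}$. Let $\mathcal X\subset L^2(0,T;Y)$ consist of the functions with $z(0)=0$ that are $H^1$ and satisfy $\dot z+Az\in\operatorname{ran}B$ on each coarse interval. Let $z^-,z^+\in Y^{\hat k-1}$ be their left and right limits at the interior coarse points. As in (3.1), $\operatorname{ran}S$ is the kernel of $z\mapsto[z]$ in $\mathcal X$, and $\operatorname{ran}S_n$ is the kernel of

$$\Lambda z=[z]-M^n\sigma z=(I-M^n)z^--(I-M^nFW)z^+.$$

Both maps are onto $Y^{\hat k-1}$, as trajectories with zero control show. Let $\mathcal E$ and $\mathcal E_n$ be the orthogonal complements of the two ranges in the closure $\overline{\mathcal X}$. Put $\mathcal B=(\operatorname{ran}B)^{\hat k-1}$ and $N=\dim\mathcal B^\perp$.

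*First part ($\dim\mathcal E\ge N$).* Let $P$ be the orthogonal projector onto $(\operatorname{ran}B)^\perp$. On each coarse interval $P\dot z=-PAz$, so the traces of $Pz$ are bounded in terms of $\|z\|_{L^2}$. Thus $z\mapsto P[z]$ extends to a bounded map from $\overline{\mathcal X}$ onto $\mathcal B^\perp$ that vanishes on $\operatorname{ran}S$. Hence $\dim\mathcal E\ge N$.

*Second part ($\dim\mathcal E_n<N$).* For $w\in\mathcal E_n$ there is a unique $\xi$ with $(w,z)_{L^2}=(\xi,\Lambda z)$ on $\mathcal X$. The map $w\mapsto\xi$ is linear and injective.

Fix $k$ and a vector $a\in\operatorname{ran}B$. A short control pulse just before $T_k$, followed by a jump to zero, gives trajectories with $z_k^-\to a$. A jump from zero to $a$ at $T_k$, followed by a short cancelling pulse, gives trajectories with $z_k^+=a$. In both cases the $L^2$ norm and all other traces tend to zero with the length of the pulse. Therefore

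$$\xi\perp(I-M^n)\mathcal B+(I-M^nFW)\mathcal B.$$

Each summand has codimension $N$, so it suffices to show that they differ.

If they were equal, $\mathcal B$ would be invariant under

$$I-(I-M^nFW)^{-1}(I-M^n)=(F-G)^nW^n\big(I+(nG-F)W+O(W^2)\big).$$

Since $\hat k\ge n+3$, we have $W^{n+1}\ne0$. Hence both $(F-G)^n$ and $(F-G)^n(nG-F)$ would preserve $\operatorname{ran}B$. The operator $G-F$ is positive definite, so $G-F$ and $(G-F)^{-n}$ are polynomials in $(G-F)^n$. Thus $G-F$ and $nG-F$ would preserve $\operatorname{ran}B$. So would their difference $(n-1)G$, and therefore $A$. This is a contradiction.

*Third part (return to the discrete problem).* By the dimension count, there is a unit vector $\tilde y\in\mathcal E$ orthogonal to $\mathcal E_n$. It is orthogonal to $\operatorname{ran}S$ and lies in the closure of $\operatorname{ran}S_n$. Hence $\min J=J(0)$ for all $\gamma$, while $\min J_n\to0$ as $\gamma\to0$. Fix $\gamma$ with $\min J_n<\epsilon J(0)$.

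Extend the discrete operators to $L^2$ by averaging the control over each fine step. Since $A$ is fixed, they are integral operators whose kernels are uniformly bounded and converge almost everywhere as $m\to\infty$. They therefore converge in norm to their continuous counterparts. The piecewise linear $L^2$ projections of $\tilde y$ converge to $\tilde y$. The optimal value $\frac12(\tilde y,\gamma(\gamma I+SS^*)^{-1}\tilde y)$ is continuous in $S$ and $\tilde y$, so both inequalities hold for large $m$.

Finally, $\hat\Pi$ is orthogonal when $n_1=n_2$. For $\epsilon<1$ and $x_0=(0,\tilde y)$, the two inequalities give

$$\|(\hat\Pi-\Pi)x_0\|_\gamma\ge(\sqrt{1-\epsilon}-\sqrt\epsilon)\|x_0\|_\gamma.$$

A difference of orthogonal projectors has norm at most one, which proves the last assertion. ∎

## 5. Concluding remarks

For fully distributed control, the number of sweeps needed for a given energy norm accuracy, relative to the target, does not depend on the regularization parameter. This holds although the inexact Hessian need not be spectrally equivalent to the exact one, or even positive. One must compute the right-hand side with the same inexact adjoint. When the range of the control operator is not invariant, the parareal problem can report that it has reached a target that the true system cannot approach.

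The results are for exact arithmetic and numbers of sweeps that stay fixed during the outer iteration. They do not cover the varying tolerances or the truncated recurrences of [4], and we report no numerical experiments. For piecewise constant controls, the bound on the true cost is proved only for the corrected control in (3.7). We do not know whether Theorem 3.6 extends to that case, or whether the factor $\Delta T^{-1/2}$ in Lemma 3.1 is needed.
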